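\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
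\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\large Two-sided total variation bounds for large sample covariance matrix and mean vector in location mixtures of normal distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the entire joint distribution of the sample mean vector and the sample covariance matrix of $n$ independent observations from a $p$-dimensional location mixture of normal distributions. The mixing vector has dimension $q\le p$ and its coordinates may be dependent. It is assumed to be centered and sub-Gaussian with parameter $\tau$ relative to the normal component, and $n\ge(1+\varepsilon)(1+\tau^4)q$. No upper bound on $p$ is needed. For two such mixing distributions which also satisfy a Poincar\'e inequality, we determine the total variation distance between the two sampling distributions up to constant factors and an error $O(n^{-1/2})$. It is a weighted Euclidean distance between the cumulant tensors of order at most six, capped at one. This gives a necessary and sufficient condition for the validity of the normal--Wishart theory in this class. Without the Poincar\'e inequality, equality of $C\log n$ moments still makes the distance vanish, and equality of $2d-1$ moments does so up to the sharp order $q=o(n^{(d-2)/d})$. In the logarithmic statement the factor $1+\tau^4$ cannot be lowered below $\tau^4$.
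\end{abstract}

\noindent AMS Classification: 62H10, 62E17, 62E20, 60B20

\section{Introduction}

Mean-variance portfolios, discriminant functions, Hotelling's test and principal components all use the data only through sample mean vectors $\xb$ and sample covariance matrices $\bS$. For a normal sample $\xb$ is normal, $\bS$ is Wishart, and the two are independent. Most exact results of multivariate analysis rest on these three facts.

\citet{BMP} showed that the last two facts persist when one random vector $\bB\bnu$ is added to all columns of a normal data matrix. They deduced stochastic representations and high-dimensional central limit theorems for $\bl^\top\bS\xb$ and $\bl^\top\bS^{-1}\xb$. Their shift cancels in $\bS$ because all observations share it. In a random sample from a skew-normal distribution \citep{AD} or from a factor model, each observation has a shift of its own. Then $\xb$ and $\bS$ are dependent unless the data are normal \citep{Geary,Lukacs}. In this paper we ask which features of the mixing distribution determine the law of $(\xb,\bS)$ when the dimension is comparable to the sample size. We use the total variation distance, so that the answer applies to all functions of $(\xb,\bS)$ at once.

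Two lines of earlier work are relevant. The first allows proportional dimension but treats particular statistics: Hotelling's statistic \citep{PZ}, local eigenvalue statistics \citep{TV,PY} and, for dependent coordinates, spectra and resolvents \citep{BvH,MM}. The second treats the whole matrix but needs a much smaller dimension. \citet{JL} and \citet{BDER} showed that a normalized Wishart matrix is close in total variation to a Gaussian matrix when $p^3=o(n)$, and this order cannot be improved. The result closest to ours is due to \citet{BG}, who proved such an approximation for the off-diagonal part when the data have i.i.d.\ log-concave entries and $p^3\log^2n=o(n)$. Gaussian approximations under dependence were given by \citet{NZ} and \citet{Mik}, while \citet{CW} approximated the Wishart density itself beyond $p^3=o(n)$.

Our results concern the whole pair $(\xb,\bS)$, proportional dimension and dependent coordinates together. Let $F$ and $G$ be two centered distributions of the standardized mixing vector in $\R^q$, and let $P_F$ and $P_G$ be the resulting laws of $(\xb,\bS)$. Suppose that $F$ and $G$ are sub-Gaussian with parameter $\tau$, that both satisfy a Poincar\'e inequality with a fixed constant, and that $n\ge(1+\varepsilon)(1+\tau^4)q$. Theorem~\ref{thm:main} states that, up to constant factors and an additive error $O(\sqrt q/n)$, the distance $\dTV(P_F,P_G)$ equals
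\[
\min\Big\{1,\ \sqrt n\,\|\Delta\kappa_2\|+\|\Delta\kappa_3\|+\|\Delta\kappa_4\|+\frac{\|\Delta\kappa_5\|+\|\Delta\kappa_6\|}{\sqrt n}\Big\},
\]
where $\Delta\kappa_k$ is the difference of the $k$th cumulant tensors. In this class, therefore, $(\xb,\bS)$ asymptotically carries no information on the mixing distribution beyond six cumulants. If the Poincar\'e inequality is dropped, then six moments give way to an infinite sequence of thresholds $q=n^{(d-2)/d}$, and logarithmically many moments suffice in proportional dimension.

The proofs start from one observation. Whatever the shifts of the other observations are, they leave $n-q-1$ directions of the sample space which contain only normal noise. A random rotation of these directions preserves $(\xb,\bS)$ and turns the shift of a single observation into a weak rank-one perturbation. We combine this with known tools: the replacement method of \citet{Lind}, the moment expansion of distances between normal mixtures \citep{WY,BNR}, the conditioned second moment method for sub-Gaussian spikes \citep{PWBM}, and the iteration of functional inequalities on polynomials \citep{AW}. The use of a normal component in proofs of universality goes back to \citet{Joh}.

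Section 2 introduces the model and the assumptions. Section 3 contains the comparison inequality and the two-sided bound. Section 4 examines how sharp the assumptions are, and Section 5 summarizes. Auxiliary estimates are proved in the Appendix.

\section{Random samples from a location mixture of normal distributions}

Let the columns of the $p\times n$ observation matrix $\bX$ be
\begin{equation}\label{model}
\bx_j=\bmu+\bB\bnu_j+\boldsymbol{\varepsilon}_j,\qquad j=1,\dots,n,
\end{equation}
where $\boldsymbol{\varepsilon}_j\sim\mathcal N_p(\bzero,\bSigma)$, $\bSigma$ is positive definite, $\bnu_j\sim F$ takes values in $\R^q$, and all $2n$ vectors are independent. After an affine reparametrization of $\bnu_j$ we may and do assume that
\[
\E\bnu_j=\bzero\qquad\text{and}\qquad\bB^\top\bSigma^{-1}\bB=\bI_q .
\]
The case $q=p$ is allowed. Put $\xb=\bX\one/n$ and $\bS=(\bX\bX^\top-n\xb\,\xb^\top)/(n-1)$, and let $P_F$ be the law of $(\xb,\bS)$. When two mixing distributions are compared, $\bmu$, $\bSigma$ and $\bB$ are the same for both. We write $\dTV(P,Q)=\sup_A|P(A)-Q(A)|$.

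The first proposition removes the dimension $p$ from the problem. Let $\bZ$ be a $q\times n$ standard normal matrix independent of the $\bnu_j$, and define
\begin{equation}\label{defT}
\bY=(\by_1,\dots,\by_n)=(\bnu_1,\dots,\bnu_n)+\bZ,\qquad
\bT=\bT(\bY)=\frac1{\sqrt n}\sum_{j=1}^n(\by_j,\by_j\by_j^\top)\in\R^{q+q^2}.
\end{equation}

\begin{proposition}\label{prop:red}
$\dTV(P_F,P_G)$ equals the total variation distance between the laws of $\bT$ under $F$ and under $G$.
\end{proposition}

\begin{proof}
Choose $\mathbf C$ with $\mathbf C\bSigma\mathbf C^\top=\bI_p$ and $\mathbf C\bB=(\bI_q,\bzero)^\top$. The first $q$ rows of $\mathbf C(\bX-\bmu\one^\top)$ form a matrix $\bY$ as in \eqref{defT}, and the other rows form an independent standard normal matrix $\widetilde\bZ$. The pair $(\xb,\bS)$ is in one-to-one correspondence with $\bT$ together with $(\widetilde\bZ\one,\widetilde\bZ\bY^\top,\widetilde\bZ\widetilde\bZ^\top)$. Two matrices $\bY$ with the same value of $\bT$ differ by a right multiplication with an orthogonal matrix which fixes $\one$. Hence the conditional law of this triple given $\bY$ is a function of $\bT$ alone, and it does not involve the mixing distribution.
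\end{proof}

From now on $P_F$ also denotes the law of $\bT$. For tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|$ is the corresponding Euclidean norm, and $\sym$ is symmetrization, which does not increase the norm. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. Let $M_k(F)=\E\bnu^{\otimes k}$ and $\kappa_k(F)$ be the moment and cumulant tensors of $F$. We use the following conditions, with fixed $\tau,L,\varepsilon>0$.

\begin{itemize}
\item[(A1)] $\E\exp(\bt^\top\bnu)\le\exp(\tau^2\|\bt\|^2/2)$ for all $\bt\in\R^q$.
\item[(A2)] $\Var f(\bnu)\le L\,\E\|\nabla f(\bnu)\|^2$ for every polynomial $f$.
\item[(A3)] $n\ge(1+\varepsilon)(1+\tau^4)q$.
\end{itemize}

Assumption (A1) concerns one-dimensional projections only, and it admits discrete distributions. Assumption (A2) is the Poincar\'e inequality; its constant does not enter (A3). Both (A1) and (A2) follow from a logarithmic Sobolev inequality. In particular, they hold with $L=\tau^2$ for every centered $\tau$-Lipschitz image of a standard normal vector. This covers the skew-normal example of \citet{BMP}, which here reads $\bnu=\mathbf A(|\bpsi|-\E|\bpsi|)$ with $\bpsi\sim\mathcal N_q(\bzero,\bOmega)$ and $\tau^2=\|\mathbf A\|_{op}^2\|\bOmega\|_{op}$.

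The Appell tensors $\cA_d$ of a random vector $\boldsymbol\xi$ with finite moments are the symmetric tensors defined by the formal power series
\[
\frac{\exp(\bt^\top\bv)}{\E\exp(\bt^\top\boldsymbol\xi)}=\sum_{d\ge0}\frac1{d!}\langle\cA_d(\bv),\bt^{\otimes d}\rangle .
\]

\begin{proposition}\label{prop:aux}
\begin{enumerate}[(a)]
\item Under (A1), for $x>0$ and $k\ge1$,
\[
\mathbb P\{\|\bnu\|>\tau(\sqrt q+\sqrt{2x})\}\le e^{-x}\qquad\text{and}\qquad
\frac{\|M_k(F)\|^2}{k!}\le\Big(\frac{e\tau^4(q+k)}{k}\Big)^{k/2}.
\]
\item Under (A2), $\|\kappa_k(F)\|\le(k-1)!\,L^{k/2}\sqrt q$ for $k\ge2$.
\item Let $q\le n$ and let $\bnu_1,\dots,\bnu_n$ be independent, with possibly different distributions satisfying (A1) and (A2). If $\cA_d$ are the Appell tensors of $\bT$, then $\|\langle H,\cA_d(\bT)\rangle\|_r\le C\|H\|$ for every symmetric tensor $H$ of order $d$, where $C$ depends only on $\tau,L,d,r$.
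\end{enumerate}
\end{proposition}

This proposition is proved in the Appendix.

\section{Total variation bounds for the sample covariance matrix and the sample mean vector}

In this section $c,C>0$ are constants which may change from line to line. They depend only on $\tau$ and $\varepsilon$, and on $L$ when (A2) is assumed. For bounded $n$ the bounds below hold after enlarging $C$, so we take $n$ large in the proofs. Put
\[
m=n-q-1,\qquad w_0=1,\qquad w_{2d-1}=w_{2d}=\frac{(2d-1)!!}{m^d}\quad(d\ge1).
\]
With $\eta=\varepsilon/(4+4\varepsilon)$ and $\beta=1-\eta$, assumption (A3) gives, for large $n$,
\begin{equation}\label{gap}
m\ge\tau^4q+3\eta n,\qquad\text{and hence}\qquad\tau^4q+2\eta n\le\beta m .
\end{equation}

\subsection{Comparison inequality for sub-Gaussian mixing distributions}

Write $\Delta M_k=M_k(F)-M_k(G)$ and
\[
\cE_s=n\sum_{k=2}^s\Big(\frac{k\,w_k}{k!}\Big)^{1/2}\|\Delta M_k\| .
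\]
Let $Q_j$ be the law of $\bT$ when $\bnu_i\sim G$ for $i<j$, $\bnu_j=\bzero$, and $\bnu_i\sim F$ for $i>j$.

\begin{theorem}\label{thm:comp}
Let $F$ and $G$ satisfy (A1), and assume (A3). Then, for every integer $1\le s\le m^{1/3}$,
\begin{equation}\label{comp1}
\dTV(P_F,P_G)\le C(\cE_s+ne^{-cs}).
\end{equation}
More generally, for every bounded measurable function $\phi$,
\begin{equation}\label{comp2}
|\E_F\phi(\bT)-\E_G\phi(\bT)|\le C(\cE_s+ne^{-cs})\max_j\|\phi\|_{L^4(Q_j)}+Cne^{-cn}\|\phi\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove \eqref{comp2}. Replacing the mixing vectors one at a time, we get
\begin{equation}\label{tele}
\E_F\phi(\bT)-\E_G\phi(\bT)=\sum_{j=1}^n\int\E[\phi(\bT)\mid\bnu_j=\bv]\,(F-G)(d\bv),
\end{equation}
where in the $j$th term $\bnu_i\sim G$ for $i<j$ and $\bnu_i\sim F$ for $i>j$. Fix $j$ and condition on $(\bnu_i)_{i\ne j}$. Their average $\bb$ satisfies (A1) with $\tau^2/(n-1)$ in place of $\tau^2$. By Proposition~\ref{prop:aux}(a), $\|\bb\|\le C$ outside an event of probability $e^{-n}$. This event contributes at most $2e^{-n}\|\phi\|_\infty$ to the $j$th term, and we exclude it.

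\emph{Step 1: rotation.} Let $\bN$ have the columns $\bnu_i-\bb$ for $i\ne j$ and a zero $j$th column. With $\be_j$ the $j$th unit vector of $\R^n$,
\[
\bY=\bZ+\bN+\bb\one^\top+(\bv-\bb)\be_j^\top,\qquad\bN\one=\bN\be_j=\bzero .
\]
Since $\operatorname{rank}\bN\le n-1-m$, there is an $m$-dimensional subspace $\mathcal H\subset\R^n$ which contains $\be_j-\one/n$ and is orthogonal to $\one$ and to the rows of $\bN$. Let $\bO$ be an independent orthogonal matrix which is Haar distributed on $\mathcal H$ and acts as the identity on $\mathcal H^\perp$. Then $\bT(\bY\bO)=\bT(\bY)$ and
\[
\bY\bO\stackrel d=\bZ+\bN+\bb\one^\top+(\bv-\bb)\bu^\top,\qquad\bu=\one/n+\sqrt{1-1/n}\;\btheta,
\]
where $\btheta$ is uniform on the unit sphere of $\mathcal H$ and independent of $\bZ$. As $\|\bu\|=1$, the conditional expectation of $\phi(\bT)$ is
\begin{equation}\label{lr}
\E_\bZ\big[\phi\big(\bT(\bZ+\bN+\bb\one^\top)\big)\Lambda_\bv(\bZ)\big],\qquad
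\Lambda_\bv(\bZ)=\E_\bu\exp\big\{(\bv-\bb)^\top\bZ\bu-\tfrac12\|\bv-\bb\|^2\big\}.
\end{equation}
Integrating over $\bZ$ gives
\begin{equation}\label{kernel}
\E_\bZ\Lambda_\bv\Lambda_{\bv'}=\E_\rho\exp\{\rho\,(\bv-\bb)^\top(\bv'-\bb)\},\qquad\rho=\frac1n+\Big(1-\frac1n\Big)\omega,
\end{equation}
where $\omega$ is the inner product of two independent copies of $\btheta$.

The odd moments of $\omega$ vanish and $\E\omega^{2i}\le(2i-1)!!/m^i$. Therefore
\begin{equation}\label{rhomom}
0\le\E\rho^k\le\sum_{i\le k/2}\frac{k!}{(k-2i)!\,i!\,(2m)^i\,n^{k-2i}}\le2w_k\qquad(k\le n).
\end{equation}
For the last inequality, note that the term with $i=\lfloor k/2\rfloor-l$ is at most $w_k(km/n^2)^l/(2l)!$. The inequality $\E\rho^k\ge0$ holds for all $k$. Since $m\rho^2\le1+m\omega^2$, the moment bound for $\omega$ also gives
\begin{equation}\label{rhoexp}
\E\exp(am\rho^2/2)\le e^{1/2}(1-a)^{-1/2}\qquad(0\le a<1).
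\end{equation}

\emph{Step 2: truncation.} Let $\cK=\{\bv:\tau^2\|\bv-\bb\|^2\le\tau^4q+2\eta n\}$. This ball contains the centered ball of radius $\tau\sqrt q+c\sqrt n$. By Proposition~\ref{prop:aux}(a), $(F+G)(\cK^c)\le Ce^{-cn}$, so the integral over $\cK^c$ contributes at most $Ce^{-cn}\|\phi\|_\infty$ to the $j$th term of \eqref{tele}. The same tail bound gives $\int\|\bv-\bb\|^{2k}(F+G)(d\bv)\le2(Cn)^k$ for $k\le n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{out}
\int_{\cK^c}\|\bv-\bb\|^k(F+G)(d\bv)\le Ce^{-cn}\qquad(0\le k\le s).
\end{equation}
Put $\Lambda=\int_\cK\Lambda_\bv\,(F-G)(d\bv)$. Expanding the exponential in \eqref{kernel}, we obtain
\begin{equation}\label{series}
\E_\bZ\Lambda^2=\sum_{k\ge0}\frac{\E\rho^k}{k!}\Big\|\int_\cK(\bv-\bb)^{\otimes k}(F-G)(d\bv)\Big\|^2 .
\end{equation}

\emph{Step 3: the terms with $k>s$.} Let $\lambda=\beta^{-1/4}>1$. Since $\E\rho^k\ge0$,
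\[
\sum_{k>s}\frac{\E\rho^k}{k!}\Big\|\int_\cK(\bv-\bb)^{\otimes k}F(d\bv)\Big\|^2
\le\lambda^{-s}\,\E_\rho\int_\cK\int_\cK e^{\lambda\rho(\bv-\bb)^\top(\bv'-\bb)}F(d\bv)F(d\bv').
\]
Extend the inner integral to $\R^q$, and use (A1), the restriction $\bv'\in\cK$ and \eqref{gap}. The double integral is at most
\[
e^{\lambda^2\beta m\rho^2/2}\int e^{-\lambda\rho\,\bb^\top(\bv'-\bb)}F(d\bv')\le Ce^{\sqrt\beta\,m\rho^2/2},
\]
because $|\rho|\le1$ and $\|\bb\|\le C$. Its expectation is bounded by \eqref{rhoexp}. The same holds for $G$. Thus the terms with $k>s$ in \eqref{series} add up to at most $Ce^{-cs}$.

\emph{Step 4: the terms with $k\le s$.} By \eqref{out} we may replace $\cK$ by $\R^q$ in these terms, at the cost of $Ce^{-cn}$ in the square root of their sum. We use \eqref{rhomom}, the binomial expansion of $(\bv-\bb)^{\otimes k}$, and $\Delta M_0=\Delta M_1=0$. Together with Step 3 this gives
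\[
(\E_\bZ\Lambda^2)^{1/2}\le\sum_{k\le s}\sum_{i=2}^k\Big(\frac{2w_k}{k!}\Big)^{1/2}\binom ki\|\bb\|^{k-i}\|\Delta M_i\|+Ce^{-cs}.
\]
Let $l=k-i$. We have $w_k/w_i\le(k/m)^{\lfloor l/2\rfloor}$, $k!/i!\le k^l$ and $k^3\le m$. Hence
\[
\Big(\frac{w_k}{k!}\Big)^{1/2}\binom ki
\le\Big(\frac{w_i}{i!}\Big)^{1/2}\frac{\sqrt k}{l!}\Big(\frac{k^3}m\Big)^{\lfloor l/2\rfloor/2}
\le\Big(\frac{i\,w_i}{i!}\Big)^{1/2}\frac{\sqrt{l+1}}{l!}.
\]
Summation over $l$ yields $(\E_\bZ\Lambda^2)^{1/2}\le C(\cE_s/n+e^{-cs})$.

\emph{Step 5: conclusion.} The matrix $\bZ+\bN+\bb\one^\top$ in \eqref{lr} is the data matrix with $\bnu_j=\bb$. The density of $\mathcal N_q(\bb,\bI_q)$ with respect to $\mathcal N_q(\bzero,\bI_q)$ has second moment $e^{\|\bb\|^2}\le C$. Consequently,
\[
\E_\bZ[\phi(\bT)^2\mid\bnu_j=\bb]^{1/2}\le C\,\E_\bZ[\phi(\bT)^4\mid\bnu_j=\bzero]^{1/4}.
\]
Integrate \eqref{lr} over $\cK$ against $F-G$ and apply the Cauchy--Schwarz inequality. Averaging over $(\bnu_i)_{i\ne j}$ with Jensen's inequality and summing over $j$ proves \eqref{comp2}.
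\end{proof}

Stirling's formula gives $w_k\le3(k/(em))^{k/2}$ for $1\le k\le m$. By Proposition~\ref{prop:aux}(a) and \eqref{gap}, every distribution which satisfies (A1) therefore obeys, for large $n$,
\begin{equation}\label{geom}
\frac{w_k\|M_k\|^2}{k!}\le3\Big(\frac{\tau^4(q+k)}m\Big)^{k/2}\le3\beta^{k/2}\qquad(0\le k\le m^{1/3}).
\end{equation}

\begin{corollary}\label{cor:mom}
Let $F$ and $G$ satisfy (A1), and assume (A3).
\begin{enumerate}[(a)]
\item If their moment tensors agree up to order $k\le m^{1/3}$, then $\dTV(P_F,P_G)\le Cne^{-ck}$.
\item If they agree up to order $2d-1$, then $\dTV(P_F,P_G)\le C_d\,(q^d/n^{d-2})^{1/2}$, where $C_d$ depends only on $d,\tau,\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) take $s=k$ in \eqref{comp1}. For (b) take $s=\lceil\log^2n\rceil$. For $2d\le k\le s$ the middle expression in \eqref{geom} is at most $3(Ckq/n)^d\beta^{k/2-d}$, so that $\cE_s\le C_d\,n(q/n)^{d/2}$.
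\end{proof}

\subsection{Two-sided bound in terms of six cumulants}

Write $\Delta\kappa_k=\kappa_k(F)-\kappa_k(G)$ and $\delta_k=n^{1-\lceil k/2\rceil/2}\|\Delta\kappa_k\|$, and let
\[
\delta=\sum_{k=2}^6\delta_k=\sqrt n\,\|\Delta\kappa_2\|+\|\Delta\kappa_3\|+\|\Delta\kappa_4\|+\frac{\|\Delta\kappa_5\|+\|\Delta\kappa_6\|}{\sqrt n}.
\]

\begin{theorem}\label{thm:main}
Let $F$ and $G$ satisfy (A1) and (A2), and assume (A3). Then, for every $p\ge q$,
\begin{equation}\label{main}
c\min\{1,\delta\}-C\frac{\sqrt q}n\ \le\ \dTV(P_F,P_G)\ \le\ C\delta+C\frac{\sqrt q}n .
\end{equation}
If $n\to\infty$ with $\tau,L,\varepsilon$ fixed, then $\dTV(P_F,P_G)\to0$ if and only if $\delta\to0$. Moreover, $\dTV(P_F,P_G)\to1$ if $\delta\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Let $s=\lceil\log^2n\rceil$. In view of Theorem~\ref{thm:comp}, it is enough to show that
\begin{equation}\label{Ebound}
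\cE_s+ne^{-cs}\le C(\delta+\sqrt q/n).
\end{equation}
Put $\kappa_j^\theta=\theta\kappa_j(F)+(1-\theta)\kappa_j(G)$. As formal power series in $\bt$,
\[
\sum_k\frac{\langle\Delta M_k,\bt^{\otimes k}\rangle}{k!}
=\sum_{j\ge2}\frac{\langle\Delta\kappa_j,\bt^{\otimes j}\rangle}{j!}
\int_0^1\exp\Big\{\frac{\bt^\top\kappa_2^\theta\bt}2\Big\}\exp\Big\{\sum_{h\ge3}\frac{\langle\kappa_h^\theta,\bt^{\otimes h}\rangle}{h!}\Big\}\,d\theta .
\]
We measure a homogeneous polynomial by the norm of its symmetric coefficient tensor. This norm is submultiplicative.

The first exponential is the moment generating function of $\mathcal N_q(\bzero,\kappa_2^\theta)$. This distribution satisfies (A1), because $\|\kappa_2^\theta\|_{op}\le\tau^2$. By \eqref{geom}, its part of degree $2r\le s$ has norm at most $\{3\beta^r/(w_{2r}(2r)!)\}^{1/2}$. By Proposition~\ref{prop:aux}(b), the norm of the part of degree $i$ of the second exponential is at most the coefficient of $x^i$ in $\exp\{\sqrt q\sum_{h\ge3}L^{h/2}x^h/h\}$. Each term of this coefficient contains at most $\lfloor i/3\rfloor$ factors $\sqrt q$, and $\exp\{\sum_{h\ge1}x^h/h\}=1/(1-x)$. So the coefficient is at most $L^{i/2}q^{\lfloor i/3\rfloor/2}$.

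Let $k=l+2r$ with $l=i+j\ge2$. Then
\[
\frac{k\,w_k\,k!}{w_{2r}(2r)!}\le k\Big(\frac km\Big)^{\lceil l/2\rceil}k^l\le\frac{k^{2l}}{m^{\lceil l/2\rceil}},
\qquad
\sum_{r\ge0}(l+2r)^l\beta^{r/2}\le C^l\,l!\le(2C)^l\,i!\,j! .
\]
The second estimate follows from $k^l\le l!\,a^{-l}e^{ak}$ with a fixed $a>0$ such that $e^{2a}\beta^{1/2}<1$. We also have $\lceil l/2\rceil\ge\lceil j/2\rceil+\lfloor i/2\rfloor$, $m\ge cn$ and $q\le n$. Combining these bounds gives
\[
\cE_s\le C\Big(\sum_{j=2}^sC^j\delta_j\Big)\Big(\sum_{i=0}^sC^i\,i!\;n^{-(\lfloor i/2\rfloor-\lfloor i/3\rfloor)/2}\Big).
\]
The second sum is bounded, since its terms with $i\ge4$ are at most $(Csn^{-1/48})^i$. In the first sum, Proposition~\ref{prop:aux}(b) gives $\delta_7+\delta_8\le C\sqrt q/n$ and $C^j\delta_j\le(C'sn^{-1/36})^j\sqrt q/n$ for $9\le j\le s$. This proves \eqref{Ebound}.

\emph{Step 2: the first three cumulants of $\bT$.} Let $Q$ be one of the laws $P_F,Q_1,\dots,Q_n$. Denote by $K_d(Q)$ the $d$th cumulant tensor of $\bT$ under $Q$ minus that under $P_G$. We claim that
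\begin{equation}\label{Kbound}
c\delta\le\sum_{d=1}^3\|K_d(P_F)\|\le C\delta,\qquad\sum_{d=1}^3\|K_d(Q_j)\|\le C(1+\delta).
\end{equation}
The $d$th cumulant of $\bT$ is $n^{-d/2}$ times the sum of the $d$th cumulants of the vectors $(\by_j,\by_j\by_j^\top)$. Each of these tensors consists of $2^d$ components, according to whether each argument is $\by$ or $\by\by^\top$. A component has $k$ indices, where $d\le k\le2d$. By the formula of \citet{LS} for cumulants of products, it is a sum of tensor products of cumulants of $\by$. The sum runs over those partitions of the $k$ indices which connect the $d$ arguments. The partition with one block gives $\kappa_k(\by)$, and partitions with a singleton give zero.

The cumulants of $\by$ are those of $\bnu$, with $\bI_q$ added to the second one. By Proposition~\ref{prop:aux}(b), those of order at most six have norm at most $C\sqrt n$. Consider a partition with $r$ blocks and no singleton. Each block has size $i\le k-2(r-1)$, so that $\lceil i/2\rceil+r-1\le d$. Changing one factor at a time from $F$ to $G$, we see that the contribution of this partition to $K_d(P_F)$ has norm at most
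\[
Cn^{1-d/2}\,n^{(r-1)/2}\sum_{i=2}^{k-2(r-1)}\|\Delta\kappa_i\|\le C\sum_{i=2}^{k-2(r-1)}\delta_i .
\]
Hence $\|K_d(P_F)\|\le C\delta$. For $2\le k\le6$ and $d=\lceil k/2\rceil$, the partition with one block contributes a tensor of norm exactly $\delta_k$. Thus $\delta_k\le\|K_d(P_F)\|+C\sum_{i\le k-2}\delta_i$, and induction on $k$ gives the lower bound in \eqref{Kbound}. Finally, $K_d(Q_j)$ equals $(1-j/n)K_d(P_F)$ plus the contribution of the $j$th observation. The latter has norm at most $Cn^{-d/2}n^{d/2}=C$, because $r\le d$. This proves \eqref{Kbound}.

\emph{Step 3: a test statistic.} Define symmetric tensors $D_d(Q)$ by the formal identity
\[
\E_Q\exp(\bt^\top\bT)\big/\E_G\exp(\bt^\top\bT)=\sum_{d\ge0}\langle D_d(Q),\bt^{\otimes d}\rangle/d! .
\]
Then
\begin{equation}\label{DK}
D_0=1,\quad D_1=K_1,\quad D_2=K_2+K_1^{\otimes2},\quad D_3=K_3+3\sym(K_2\otimes K_1)+K_1^{\otimes3}.
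\end{equation}
The Appell tensors of $\bT$ under $P_G$ and under $Q$ are related by $\cA_d^G=\sum_i\binom di\sym(\cA_i^Q\otimes D_{d-i}(Q))$. Let $1\le d\le3$, let $H$ be symmetric with $\|H\|=1$, and put $U=\langle H,\cA_d^G(\bT)\rangle$. By Proposition~\ref{prop:aux}(c), $\E_GU=0$, $\|U\|_{L^8(P_G)}\le C$, and
\begin{equation}\label{Umom}
\E_QU=\langle H,D_d(Q)\rangle,\qquad\|U-\E_QU\|_{L^8(Q)}\le C\sum_{i<d}\|D_i(Q)\| .
\end{equation}
For any statistic $U$ with $h=\E_FU-\E_GU\ne0$ we have
\begin{equation}\label{meanvar}
\dTV(P_F,P_G)\ge\frac{h^2}{h^2+2\Var_FU+2\Var_GU}.
\end{equation}
Indeed, if $u_0$ is the midpoint of the two means, then $h^2\le\int|dP_F-dP_G|\int(U-u_0)^2(dP_F+dP_G)$.

\emph{Step 4: the lower bound.} We may assume $\delta>0$. Let $D=\max_{1\le d\le3}\|D_d(P_F)\|$. By \eqref{Kbound} and \eqref{DK}, $\delta\le C(D+D^3)$, so $D\ge c\min\{1,\delta\}$. Choose $d$ attaining the maximum and $H=D_d(P_F)/D$. Then $h=D$, and both variances are at most $C(1+D)^2$. If $\delta\ge1$, then \eqref{meanvar} gives $\dTV(P_F,P_G)\ge c$.

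Let $\delta<1$. By \eqref{Kbound}--\eqref{Umom}, the eighth moment of $U$ is bounded under $P_F$, $P_G$ and all $Q_j$. For a constant $t\ge1$ and $n\ge t$, split $U$ according to the events $\{|U|\le t\}$, $\{t<|U|\le n\}$ and $\{|U|>n\}$. The middle part has $L^4(Q_j)$ norm at most $C/t$, and we apply \eqref{comp2} and \eqref{Ebound} to it. This gives
\[
c\delta\le\E_FU-\E_GU\le2t\,\dTV(P_F,P_G)+\frac Ct\Big(\delta+\frac{\sqrt q}n\Big)+Cn^2e^{-cn}+Cn^{-7}.
\]
Choosing $t$ with $C/t\le c/2$ completes the proof of \eqref{main}. Since $\sqrt q/n\le n^{-1/2}$, the stated equivalence follows.

Finally, let $\delta\to\infty$, so that $D\to\infty$. Every subsequence has a further subsequence along which some $\|D_d(P_F)\|$ diverges while $\|D_i(P_F)\|$ stays bounded for $i<d$. Take $H$ proportional to this $D_d(P_F)$. Then \eqref{Umom} and \eqref{meanvar} show that the distance tends to one.
\end{proof}

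Under the assumptions of Theorem~\ref{thm:main}, six equal moments give a distance $O(\sqrt q/n)$. By Proposition~\ref{prop:aux}(b), four equal moments give $O(\sqrt{q/n})$. When $q$ is proportional to $n$, the fifth and sixth cumulants cannot be ignored: for vectors with i.i.d.\ coordinates, a fixed difference in either of them contributes the order $\sqrt{q/n}$ to $\delta$.

We next compare with a normal sample. Let $\bSigma_*=\bSigma+\bB\kappa_2(F)\bB^\top$ be the covariance matrix of $\bx_j$. Let $P_*$ be the law under which $\xb\sim\mathcal N_p(\bmu,\bSigma_*/n)$ and $(n-1)\bS\sim\mathcal W_p(n-1,\bSigma_*)$ are independent. The Wishart distribution is singular if $p\ge n$.

\begin{corollary}\label{cor:normal}
Let $F$ satisfy (A1) and (A2), assume (A3), and let $n\to\infty$ with $\tau,L,\varepsilon$ fixed. Then $\dTV(P_F,P_*)\to0$ if and only if
\[
\delta_*=\|\kappa_3(F)\|+\|\kappa_4(F)\|+\frac{\|\kappa_5(F)\|+\|\kappa_6(F)\|}{\sqrt n}\longrightarrow0,
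\]
and \eqref{main} holds with $P_*$ and $\delta_*$ in place of $P_G$ and $\delta$. If $q=o(n)$, then the condition reduces to $\|\kappa_3(F)\|+\|\kappa_4(F)\|\to0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $G=\mathcal N_q(\bzero,\kappa_2(F))$. It satisfies (A1) and (A2), because $\|\kappa_2(F)\|_{op}\le\min\{\tau^2,L\}$. The last statement follows from Proposition~\ref{prop:aux}(b).
\end{proof}

Under these assumptions, every exact distributional result on $(\xb,\bS)$ for normal samples holds in model \eqref{model} with total variation error $O(\delta_*+\sqrt q/n)$. This includes the stochastic representations of $\bl^\top\bS\xb$ and, for $p<n-1$, of $\bl^\top\bS^{-1}\xb$ in \citet{BMP}, with $\bSigma_*$ as covariance matrix and uniformly in $\bl$. An independent shift common to all observations, as in their model, may be added, since this cannot increase the distance.

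As an example, take the skew-normal mixing vector $\bnu=a(|\bpsi|-\E|\bpsi|)$ with $\bpsi\sim\mathcal N_q(\bzero,\bI_q)$, $0<a\le1$ and $n\ge3q$. Then $\delta_*$ has the order $a^3\sqrt q$. The normal--Wishart law is thus asymptotically correct exactly when $qa^6\to0$.

\section{Sharpness of the assumptions}

Both examples of this section use the following pair. For $0\le a_0<\tau$ and an integer $d\ge1$, let $a_i\ge0$ be given by $a_i^2=a_0^2+(\tau^2-a_0^2)i/d$ for $0\le i\le d$, and put
\begin{equation}\label{pair}
F_+=2^{1-d}\sum_{i\ \mathrm{even}}\binom di\mathcal N_q(\bzero,a_i^2\bI_q),\qquad
F_-=2^{1-d}\sum_{i\ \mathrm{odd}}\binom di\mathcal N_q(\bzero,a_i^2\bI_q).
\end{equation}
Both distributions satisfy (A1). Their moments agree up to order $2d-1$, since a $d$th difference annihilates polynomials in $i$ of degree less than $d$.

The next theorem shows that the factor $1+\tau^4$ in (A3) cannot be replaced by a number smaller than $\tau^4$ in Theorem~\ref{thm:comp} or Corollary~\ref{cor:mom}(a). When shifts are rare, $\tau^4$ is the exact value. It is the point at which a single shift produces an outlying eigenvalue, as in the transition of \citet{BBP}.

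\begin{theorem}\label{thm:bbp}
Let $q/n\to\gamma\in(0,\infty)$, and let the integers $k_n$ satisfy $k_n/\log n\to\infty$ and $k_n=o(\sqrt n)$. Consider sequences of pairs $F,G$ which satisfy (A1), have equal moments up to order $k_n$, and fulfil $F(\{\bzero\})\to1$ and $G(\{\bzero\})\to1$.
\begin{enumerate}[(a)]
\item If $\gamma\tau^4<1$, then $\dTV(P_F,P_G)\to0$ for every such sequence.
\item If $\gamma\tau^4>1$, then $\liminf\dTV(P_F,P_G)>1/10$ for some such sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The proof of Theorem~\ref{thm:comp} uses (A3) and the value of $m$ only through \eqref{gap}, $q\le Cn$ and $\operatorname{rank}\bN\le n-1-m$. Choose $\eta>0$ with $\gamma\tau^4<1-4\eta$ and put $m=\lfloor n-1-\eta n/2\rfloor$. Then \eqref{gap} holds for large $n$. The rank of $\bN$ is at most the number of nonzero $\bnu_i$. By Hoeffding's inequality this number exceeds $\eta n/2$ with probability at most $e^{-cn}$, and we discard this event together with the event that $\bb$ is large. Hence \eqref{comp1} holds with the new $m$. Take $s=\min\{k_n,\lceil\log^2n\rceil\}$, for which $\cE_s=0$.

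(b) We use the following result of \citet{BGN}. Let a $q\times n'$ matrix have independent $\mathcal N(0,1/n')$ entries, with $q/n'\to\gamma$, and add an independent rank-one matrix whose singular value tends to $\vartheta$. The largest singular value of the sum converges in probability to $1+\sqrt\gamma$ if $\vartheta^4\le\gamma$, and to the larger number $\{(1+\vartheta^2)(\gamma+\vartheta^2)\}^{1/2}/\vartheta$ otherwise.

Let $\ell=\|\bY(\bI_n-\one\one^\top/n)\|_{op}/\sqrt{n-1}$, which is a function of $\bT$. Suppose that one shift equals $a\bz$, where $\bz\sim\mathcal N_q(\bzero,\bI_q)$ and $0\le a\le\tau$, and that all other shifts vanish. The mean $\psi_n(a)$ of $\ell$ is convex in $a$. By the Gaussian Poincar\'e inequality, the variance of $\ell$ is at most $(1+\tau^2)/(n-1)$. Hence $\psi_n(a)$ converges to the limit above with $\vartheta=a\sqrt\gamma$.

Fix $a_0\in(\gamma^{-1/4},\tau)$. Then $\psi_n(a_0)-\psi_n(0)$ has a positive limit. By convexity, the slope of $\psi_n$ on $[a_0,\tau]$ is bounded away from zero for large $n$. Take $d=k_n$ in \eqref{pair}. The numbers $\psi_n(a_i)$ are then at least $3c/k_n$ apart, for some $c>0$. Let $A$ be the event that $\ell$ lies within $c/k_n$ of $\psi_n(a_i)$ for some even $i$.

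Under $F$, let $\bnu$ be drawn from $F_+$ with probability $1/n$ and be zero otherwise. Define $G$ from $F_-$ in the same way. Given that no shift is nonzero, the two laws coincide. Given exactly one nonzero shift, Chebyshev's inequality and $k_n=o(\sqrt n)$ show that the probability of $A$ tends to one under $F$ and to zero under $G$. Each of these two cases has limiting probability $e^{-1}$. Therefore
\[
\liminf\{P_F(A)-P_G(A)\}\ge e^{-1}-(1-2e^{-1})>1/10.\qedhere
\]
\end{proof}

The last theorem shows that the exponents in Corollary~\ref{cor:mom}(b) are exact. In particular, (A2) cannot be omitted in Theorem~\ref{thm:main}: without it, no fixed number of moments suffices in proportional dimension.

\begin{theorem}\label{thm:exp}
Fix $d\ge3$ and $\tau>0$, and take $a_0=0$ in \eqref{pair}. If $q\le n$ and $q^d/n^{d-2}\to\infty$, then $\dTV(P_{F_+},P_{F_-})\to1$.
\end{theorem}

\begin{proof}
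Under either distribution $\bY\stackrel d=\bZ\bD^{1/2}$, where $\bD$ is diagonal and independent of $\bZ$, with i.i.d.\ entries taking the values $1+a_i^2$. The $d$th moments of these entries under $F_+$ and $F_-$ differ by a nonzero constant. Let $\bz_1,\dots,\bz_q\in\R^n$ be the rows of $\bZ$, and let $\mathbf W=\bY\bY^\top$. Summing over distinct indices $i_1,\dots,i_d$, define
\[
U=\sum W_{i_1i_2}W_{i_2i_3}\cdots W_{i_di_1}=\sum\tr\big(\bz_{i_1}\bz_{i_1}^\top\bD\cdots\bz_{i_d}\bz_{i_d}^\top\bD\big).
\]
Write $\bz_i\bz_i^\top=\bI_n+\mathbf V_i$ and expand. The term without any $\mathbf V_i$ is $q(q-1)\cdots(q-d+1)\tr\bD^d$. Its two means differ by the order $q^dn$, and its variance is $O(q^{2d}n)$.

Each of the other $2^d-1$ terms has the form
\[
O(q^{d-r})\sum\tr(\mathbf V_{i_1}\bD^{k_1}\cdots\mathbf V_{i_r}\bD^{k_r}),\qquad1\le r\le d,\quad k_1+\dots+k_r=d,
\]
with a deterministic prefactor and distinct indices. The $\mathbf V_i$ are independent and centered, and their covariance operators have norm $2$. Given $\bD$, each trace therefore has mean zero and second moment at most $2^r\prod_{l}\|\bD^{k_l}\|^2=O(n^r)$. Traces with different index sets are uncorrelated. The whole term thus has mean zero and second moment $O(q^{2d-r}n^r)=O(q^dn^d)$. Hence $\Var U=O(q^{2d}n+q^dn^d)=o(q^{2d}n^2)$ under both laws, and \eqref{meanvar} completes the proof.
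\end{proof}

The critical dimensions $n^{1/3},n^{1/2},n^{3/5},\dots$ coincide with those found by \citet{CW} for successive approximations of the Wishart density.

\section{Summary}

We compared the joint laws of the sample mean vector and the sample covariance matrix under two location mixtures of normal distributions. For sub-Gaussian mixing distributions which satisfy a Poincar\'e inequality, and for $n\ge(1+\varepsilon)(1+\tau^4)q$, the total variation distance is determined by the cumulant tensors of order at most six, up to constant factors and an error $O(\sqrt q/n)$. The coordinates may be dependent and $p$ may exceed $n$. In this class the result characterizes when the normal--Wishart theory is valid. Under the sub-Gaussian assumption alone we found the exact growth rate of $q$ up to which $2d-1$ moments suffice.

The normal component is essential to our proof. For general sub-Gaussian mixing distributions, the critical ratio $n/q$ for logarithmic moment matching is located only between $\tau^4$ and $1+\tau^4$; we identified it exactly for rare shifts. We do not claim that (A3) is optimal when (A2) also holds.

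\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
(a) Let $\bz\sim\mathcal N_q(\bzero,\bI_q)$ be independent of $\bnu$. For $0\le a<1$, (A1) gives
\[
\E\exp\{a\|\bnu\|^2/(2\tau^2)\}=\E\exp\{\sqrt a\,\bz^\top\bnu/\tau\}\le\E\exp\{a\|\bz\|^2/2\}=(1-a)^{-q/2}.
\]
Chernoff's bound then yields $\mathbb P\{\|\bnu\|^2>\tau^2(q+2\sqrt{qx}+2x)\}\le e^{-x}$, as in \citet{HKZ}. This implies the first claim. For an independent copy $\bnu'$ and $0<t<\tau^{-2}$,
\[
\sum_k\frac{t^k\|M_k(F)\|^2}{k!}=\E\exp(t\bnu^\top\bnu')\le\E\exp(t^2\tau^2\|\bnu'\|^2/2)\le(1-t^2\tau^4)^{-q/2}.
\]
The choice $t^2\tau^4=k/(q+k)$ gives the second claim.

(b) Let $H$ be a symmetric tensor of order $d\ge1$, and let $H_i$ be its slice with first index $i$, so that $\sum_i\|H_i\|^2=\|H\|^2$. The definition of the Appell tensors of a vector $\boldsymbol\xi$ gives
\begin{equation}\label{appell}
\E\cA_d(\boldsymbol\xi)=0,\qquad\partial_i\langle H,\cA_d\rangle=d\,\langle H_i,\cA_{d-1}\rangle .
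\end{equation}
For $\boldsymbol\xi=\bnu$, assumption (A2) and induction on $d$ yield $\|\langle H,\cA_d(\bnu)\rangle\|_2\le d!\,L^{d/2}\|H\|$. Differentiating the cumulant generating series in $t_i$ shows that $(\kappa_k)_i=\E[\nu_i\cA_{k-1}(\bnu)]$. Since $\E\nu_i^2\le L$,
\[
\|(\kappa_k)_i\|^2=\E\big[\nu_i\langle(\kappa_k)_i,\cA_{k-1}(\bnu)\rangle\big]\le(k-1)!\,L^{k/2}\|(\kappa_k)_i\| .
\]
So each of the $q$ slices has norm at most $(k-1)!\,L^{k/2}$.

(c) By tensorization, $\bY$ satisfies the Poincar\'e inequality with constant $L+1$. Let $g$ be a centered polynomial in $\bY$ and let $r\ge4$ be a power of two. Applying this inequality to $g^{r/2}$ and using H\"older's inequality, we get
\[
\|g\|_r^2\le\|g\|_{r/2}^2+\tfrac14(L+1)r^2\,\big\|\,\|\nabla g\|\,\big\|_r^2 .
\]
By induction, $\|g\|_r\le C_r\big\|\,\|\nabla g\|\,\big\|_r$ for $r=2,4,8,\dots$.

Let $f$ be a polynomial whose gradient at $\bT$ is $(\mathbf a,\mathbf A)\in\R^q\times\R^{q\times q}$. The gradient of $f(\bT)$ with respect to $\by_j$ is $n^{-1/2}\{\mathbf a+(\mathbf A+\mathbf A^\top)\by_j\}$. The sum over $j$ of the squared norms is at most $8(1+\|\bY\|_{op}^2/n)\|\nabla f(\bT)\|^2$. For unit vectors $\bu$ and $\bv$, the variable $\bu^\top\bY\bv$ is sub-Gaussian with parameter $(1+\tau^2)^{1/2}$. A union bound over $1/4$-nets of the two spheres gives
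\[
\mathbb P\{\|\bY\|_{op}>2x\}\le9^{q+n}\exp\{-x^2/(2+2\tau^2)\}.
\]
As $q\le n$, all moments of $\|\bY\|_{op}/\sqrt n$ are bounded. By the inequalities of H\"older and Minkowski,
\[
\|f(\bT)-\E f(\bT)\|_r\le C_r\Big(\sum_i\|\partial_if(\bT)\|_{2r}^2\Big)^{1/2}.
\]
Apply this to $f=\langle H,\cA_d\rangle$. The claim follows from \eqref{appell} by induction on $d$, simultaneously for all $r$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak and Wolff(2015)]{AW} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162:531--586.

\bibitem[Azzalini and Dalla Valle(1996)]{AD} Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika}, 83:715--726.

\bibitem[Baik et~al.(2005)]{BBP} Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33:1643--1697.

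\bibitem[Bandeira et~al.(2020)]{BNR} Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2:25--75.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN} Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111:120--135.

\bibitem[Bodnar et~al.(2016)]{BMP} Bodnar, T., Mazur, S., and Parolya, N. (2016). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. arXiv:1602.05522.

\bibitem[Brailovskaya and van Handel(2022)]{BvH} Brailovskaya, T. and van Handel, R. (2022). Universality and sharp matrix concentration inequalities. arXiv:2201.05142.

\bibitem[Bubeck et~al.(2016)]{BDER} Bubeck, S., Ding, J., Eldan, R., and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49:503--532.

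\bibitem[Bubeck and Ganguly(2018)]{BG} Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}; arXiv:1509.03258.

\bibitem[Ch\'etelat and Wells(2019)]{CW} Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.}, 47; arXiv:1705.03510.

\bibitem[Geary(1936)]{Geary} Geary, R. C. (1936). The distribution of ``Student's'' ratio for non-normal samples. \emph{Suppl. J. Roy. Statist. Soc.}, 3:178--184.

\bibitem[Hsu et~al.(2012)]{HKZ} Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, no.~52.

\bibitem[Jiang and Li(2015)]{JL} Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.}, 28:804--847.

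\bibitem[Johansson(2001)]{Joh} Johansson, K. (2001). Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. \emph{Comm. Math. Phys.}, 215:683--705.

\bibitem[Leonov and Shiryaev(1959)]{LS} Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4:319--329.

\bibitem[Lindeberg(1922)]{Lind} Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225.

\bibitem[Lukacs(1942)]{Lukacs} Lukacs, E. (1942). A characterization of the normal distribution. \emph{Ann. Math. Statist.}, 13:91--93.

\bibitem[Ma and Misiakiewicz(2026)]{MM} Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

\bibitem[Mikulincer(2022)]{Mik} Mikulincer, D. (2022). A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. \emph{Int. Math. Res. Not.}

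\bibitem[Nourdin and Zheng(2018)]{NZ} Nourdin, I. and Zheng, G. (2018). Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220.

\bibitem[Pan and Zhou(2011)]{PZ} Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Ann. Appl. Probab.}, 21:1860--1910.

\bibitem[Perry et~al.(2018)]{PWBM} Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.}, 46:2416--2451.

\bibitem[Pillai and Yin(2014)]{PY} Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. \emph{Ann. Appl. Probab.}, 24:935--1001.

\bibitem[Tao and Vu(2012)]{TV} Tao, T. and Vu, V. (2012). Random covariance matrices: Universality of local statistics of eigenvalues. \emph{Ann. Probab.}, 40:1285--1315.

\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.

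\end{thebibliography}

\end{document}
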